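# Complete Algorithms and Lower Bounds for Graphically Optimal Conditional Instrumental Sets in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid conditional instrumental set is graphically optimal if no other valid set is at least as efficient in every model and more efficient in some. The known construction of such a set, implemented in linear time in the CIfly framework, often returns nothing although valid sets exist. We study how far it can be improved, for two-stage least squares in linear models on acyclic directed mixed graphs with $p$ nodes and $m$ edges in which the outcome is the only proper descendant of the treatment. We give a necessary and sufficient criterion for graphical optimality. Given any valid set, we compute a graphically optimal one in time $O(p+m)$. Testing a given set, or finding a graphically optimal set that is never worse than it, takes time $O(p(p+m))$. These two tasks have no $O((p+m)^{2-\varepsilon})$ algorithm under the Orthogonal Vectors hypothesis. Unconditionally, they need $\Theta(p)$ calls if the graph is accessed only through CIfly calls with boundedly many colors. Finally, even with known parameters, approximating the smallest asymptotic variance within a factor $2^{p^c}$ is NP-hard for every fixed $c$.

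## 1 Introduction

Instrumental variables allow us to estimate a causal effect despite unmeasured confounding. A causal graph typically admits many valid tuples $(Z,W)$ of instruments and conditioning variables, and their estimators can differ greatly in precision. For linear models, Henckel et al. (2024) show that there need not be a tuple that is best for all parameter values. They therefore call a tuple *graphically optimal* if no other tuple improves on it uniformly. They define a candidate $(Z^{\mathrm{opt}},W^{\mathrm{opt}})$ and prove that it is graphically optimal if $Z^{\mathrm{opt}}$ contains a parent or sibling of the treatment. They also give a sufficient criterion for comparing tuples and a greedy improvement procedure.

Wienöbst et al. (2025) compute this candidate in linear time with their reachability framework CIfly. Building on Van der Zander et al. (2015), they also find a valid tuple, whenever one exists, in time $O(p(p+m))$. In their simulation with 50 nodes, a valid tuple exists in 92% of the instances, but the candidate is valid in only 61%. They suggest further research on this gap. To our knowledge, no polynomial-time algorithm was known for finding a graphically optimal tuple in the remaining instances, or for testing graphical optimality. Related work on covariate adjustment (Runge, 2021) concerns a different notion, namely sets that are best in every model.

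In this paper, we close the gap and prove limits on further improvement. As in Henckel et al. (2024), we consider two-stage least squares in linear models and assume that the outcome is the only proper descendant of the treatment.

First, we characterize graphical optimality (Theorem 8). It follows that the parent-or-sibling condition is unnecessary. Second, we obtain a graphically optimal tuple from any valid one in linear time (Theorem 11). Finding a graphically optimal tuple is thus no harder than finding a valid one.

Third, we show that testing a tuple is harder than this upgrade. We solve it in time $O(p(p+m))$ with $O(p)$ CIfly calls (Theorem 12). On sparse graphs, the exponent is optimal under the Orthogonal Vectors hypothesis (Theorem 14). The number of calls is optimal up to a constant factor among algorithms that see the graph only through calls with boundedly many colors (Theorem 15). The same call bound applies to the search for a valid tuple.

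Finally, even if the parameters are known, it is NP-hard to find a tuple whose variance is anywhere near the smallest (Theorem 16).

## 2 Preliminaries

*Graphs:* Let $G$ be an acyclic directed mixed graph (ADMG) with node set $V$, $p$ nodes and $m$ edges. Throughout, the treatment $x$ and outcome $y$ satisfy $\mathrm{de}_G(x)=\{x,y\}$. Let $N=V\setminus\{x,y\}$, and let $H$ be $G$ without the edge $x\to y$. Parents, siblings, ancestors, descendants and d-separation, written $\mathrm{pa},\mathrm{sib},\mathrm{an},\mathrm{de}$ and $\perp$, refer to $H$, in which $x$ and $y$ are childless. Every node is its own ancestor and descendant. A walk is *open* given $W$ if all its colliders and none of its non-colliders are in $W$. The empty set is d-separated from every set.

*Models:* A *model* is a linear structural equation model with positive definite error covariance, whose coefficients and error covariances vanish outside the edges of the graph. They may also vanish on edges. We replace the outcome by $y-\tau x$, where $\tau$ is the causal effect, and still call it $y$. This gives a model on $H$. Let $\sigma(t\mid S)$ be the residual variance of the linear regression of $t$ on $S$.

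*Validity and efficiency:* We use Theorems 3.2 and 4.1 of Henckel et al. (2024). A tuple $(Z,W)$ of disjoint subsets of $N$ is *valid* if and only if $x\not\perp Z\mid W$ and $y\perp Z\mid W$. Define
$$s(Z,W)=\sigma(x\mid W)-\sigma(x\mid Z\cup W),\qquad r(W)=\sigma(y\mid W),\qquad e(Z,W)=\frac{s(Z,W)}{r(W)}.$$
If the tuple is valid and $s(Z,W)>0$, the two-stage least squares estimator has asymptotic variance $1/e(Z,W)$.

*Graphical optimality:* A tuple *dominates* another if its value of $e$ is at least as large in every model. It does so *strictly* if the value is also larger in some model. Two tuples are *equivalent* if each dominates the other. A valid tuple is *graphically optimal* if no valid tuple strictly dominates it. Since $e$ is continuous, these notions do not change if we restrict to a dense set of models, such as those with $s>0$.

*Standard facts:*

- **(F1)** D-separation implies zero partial covariance. Every ADMG has a *faithful* model, in which the converse also holds (Spirtes et al., 1998; Koster, 1999).
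- **(F2)** We have $\sigma(t\mid W\cup S)\le\sigma(t\mid W)$, with equality if and only if $t$ and $S$ have zero partial covariance given $W$.
- **(F3)** If $T\perp Z\mid W$, then $s(Z,W\cup T)=s(Z,W)$. Indeed, $s$ is the variance of the projection of $x$ onto the residuals of $Z$, and adding $T$ leaves these unchanged (see also Henckel et al., 2024).
- **(F4)** The *augmented graph* of an ancestral set joins two nodes if some path between them within the set has only colliders as interior nodes. Then $S\perp T\mid W$ if and only if $W$ separates $S$ from $T$ in the augmented graph of $\mathrm{an}(S\cup T\cup W)$ (Richardson, 2003).

*CIfly calls:* A call with $\kappa$ colors performs a reachability search on $3\kappa p$ states. A state consists of a node, a neighbor-type ($\to$, $\leftarrow$ or $\leftrightarrow$) and a color. A transition exists if a rule chosen by the caller permits it and the graph contains the corresponding edge. For fixed rules, a call takes time $O(p+m)$ (Wienöbst et al., 2025).

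## 3 A Complete Criterion for Graphical Optimality

In this section, we first reduce tuples to ancestral sets. We then show that such a set can be improved only if a single node witnesses this. The lemmas are proved in Appendix A.

### 3.1 Reduction to Ancestral Sets

The following definition builds on the Markov blankets of Richardson (2003).

**Definition 1 (Base and link).** A *base* is a set $A\subseteq N$ with $\mathrm{pa}(A\cup\{y\})\subseteq A$. A *link* from $t\notin A$ to $b\in A$ is a path
$$t=u_0\leftarrow u_1\leftarrow\dots\leftarrow u_k\leftrightarrow c_1\leftrightarrow\dots\leftrightarrow c_j\leftarrow\!\!\ast\; b$$
with $k,j\ge0$, all $u_i\notin A$ and all $c_i\in A$. The last edge is $\leftarrow$ or $\leftrightarrow$, and for $j=0$ it joins $u_k$ and $b$. Let $B_A(t)$ be the set of all $b\in A$ to which $t$ has a link.

**Lemma 2.** *Let $A$ be a base, $t\notin A$ and $S\subseteq A$. If $B_A(t)\subseteq S$, then $t\perp A\setminus S\mid S$, and so $\sigma(t\mid S)=\sigma(t\mid A)$ in every model. Otherwise, $\sigma(t\mid S)>\sigma(t\mid A)$ in every faithful model.*

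Let $D_A$ consist of $y$ and all nodes joined to $y$ by a bidirected path within $A\cup\{y\}$. Set
$$W_A=B_A(y)=(D_A\cup\mathrm{pa}(D_A))\setminus\{y\},\qquad Z_A=A\setminus W_A.$$
Both $D_A$ and $W_A$ are monotone in $A$. We identify $A$ with the tuple $(Z_A,W_A)$. By Lemma 2, we have $y\perp Z_A\mid W_A$ and
$$s(A)=\sigma(x\mid W_A)-\sigma(x\mid A),\qquad r(A)=\sigma(y\mid A).$$
Moreover, $A$ is valid if and only if $B_A(x)\not\subseteq W_A$.

The *saturation* of $A$ is
$$\mathrm{sat}(A)=N\setminus\mathrm{de}(\mathrm{sib}(D_A)\setminus D_A).$$
It is a base that contains $A$ and has the same $D_A$ and $W_A$, so it dominates $A$. We call $A$ *saturated* if $A=\mathrm{sat}(A)$. The *base of a tuple* $(Z,W)$ is $\mathrm{sat}(\mathrm{an}(Z\cup W\cup\{y\})\setminus\{y\})$.

**Lemma 3.** *Let $(Z,W)$ be a valid tuple with base $A$. Then $A$ is valid and dominates $(Z,W)$. The set $W_A\setminus W$ is disjoint from $Z$ and d-separated from $Z$ given $W$. The tuple is equivalent to $A$ if and only if*

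1. *$W_A\subseteq W$ and $x\perp W\setminus W_A\mid W_A$, and*
2. *$B_A(x)\subseteq Z\cup W$.*

### 3.2 Free Nodes

A *frontier node* of a base $A$ is a node $v\in N\setminus A$ with $\mathrm{pa}(v)\subseteq A$. Every node of $N\setminus A$ descends from a frontier node. If $A$ is saturated, every frontier node is a sibling of a node in $D_A$. Conditioning on it reduces $r$, but may force us to condition on some of the instruments too.

**Definition 4 (Free node).** Let $v$ be a frontier node of a saturated valid base $A$. Set
$$A_v=\mathrm{an}(W_A\cup B_A(x)\cup\{v\}),\qquad A_v^-=A_v\setminus\{v\},\qquad Q_v=B_{A_v^-}(v)\setminus W_A.$$
We call $v$ *free* if $x\perp Q_v\mid W_A$.

Both $A_v$ and $A_v^-$ are bases, and $A_v^-\subseteq A$. The set $D_{A_v}$ consists of $D_A$, $v$ and the nodes joined to $v$ by bidirected paths within $A_v$. Therefore,
$$W_{A_v}=W_A\cup Q_v\cup\{v\}.$$

**Lemma 5.** *If $v$ is free, then $A_v$ is valid and strictly dominates $A$.*

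The converse rests on two lemmas that constrain every dominating base.

**Lemma 6.** *If a base $A'$ dominates a valid base $A$, then $D_A\subseteq D_{A'}$, and $s(A')\ge s(A)$ in every model.*

**Lemma 7.** *Let a base $A'$ dominate a saturated valid base $A$, and let $v\in A'$ be a frontier node of $A$. If (a) $v\in\mathrm{an}(x)$ or (b) $A'\cap\mathrm{an}(x)\subseteq A$, then $v$ is free.*

**Theorem 8.** *A valid tuple with base $A$ is graphically optimal if and only if it satisfies Conditions 1 and 2 of Lemma 3 and no frontier node of $A$ is free.*

**Proof.** Necessity follows from Lemmas 3 and 5. For sufficiency, the tuple is equivalent to $A$. By Lemma 3, it suffices to show that $A$ dominates every base $A'$ that dominates $A$.

If $A'$ contained an ancestor of $x$ outside $A$, it would contain a frontier node in $\mathrm{an}(x)$, contradicting Lemma 7(a). So Lemma 7(b) applies, and $A'$ contains no frontier node at all. Hence $A'\subseteq A$. Lemma 6 now gives $D_{A'}=D_A$. Thus $W_{A'}=W_A$ and $Z_{A'}\subseteq Z_A$, so $A$ dominates $A'$. ∎

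In particular, a saturated valid base is graphically optimal exactly when it has no free frontier node. In our notation, the candidate of Henckel et al. (2024) is $W^{\mathrm{opt}}=W_N$ and $Z^{\mathrm{opt}}=B_N(x)\setminus W_N$.

**Corollary 9.** *If $Z^{\mathrm{opt}}\ne\emptyset$, then $(Z^{\mathrm{opt}},W^{\mathrm{opt}})$ is graphically optimal.*

**Proof.** By Lemma 2, the tuple is valid and equivalent to the base $N$, which has no frontier nodes. ∎

**Example 1.** Let $G$ consist of $x\to y$, $x\leftrightarrow y$ and $k$ paths $x\leftrightarrow a_i\leftrightarrow b_i\leftrightarrow c_i\leftrightarrow y$. Then $Z^{\mathrm{opt}}=\emptyset$. A saturated base is determined by the number of interior nodes of each path that lie in $D_A$.

- If this number is 0 or 1, the frontier node $v$ on path $i$ has $a_i\in Q_v$ and is not free.
- If it is 2, the frontier node is $a_i$, which is free because $Q_{a_i}=\emptyset$.
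- If it is 3, the path has no frontier node.

The base is valid if some path has number 0 or 1. By Theorem 8 and Lemma 6, there are exactly $3^k-1$ graphically optimal tuples up to equivalence. The known construction finds none of them.

## 4 Algorithms for Graphically Optimal Tuples

In this section, we turn the criterion into algorithms. Ancestors, saturations, frontier nodes and d-connected nodes can each be computed with a constant number of CIfly calls. So can $B_A(t)$, by the rule table in Section 5.3 of Wienöbst et al. (2025) with the sets $\{t\}$, $A$ and $V\setminus A$.

### 4.1 From Validity to Graphical Optimality in Linear Time

We avoid testing frontier nodes one by one. Instead, we protect a single instrument $z$ and enlarge the base until no frontier node can be free. The first case is that $z$ is an ancestor of $x$ or of a conditioning variable.

**Lemma 10.** *Let $A_0$ be a base and $W_0=W_{A_0}$. Let $z\in Z_{A_0}\cap\mathrm{an}(W_0\cup\{x\})$ satisfy $x\not\perp z\mid W_0$. Let $C$ consist of $z$ and all nodes of $N\setminus W_0$ that are d-connected to $z$ given $W_0$. Then $(\{z\},N\setminus C)$ is valid, and its base $A$ is graphically optimal.*

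**Proof.** We first observe:

$(\ast)$ If $W_0\subseteq S\subseteq N\setminus C$, a walk starting at $z$ is open given $S$ if and only if it is open given $W_0$.

Indeed, if the walk is open given either set, it has no interior node in $S\setminus W_0$. The segment up to the first such node would be open given $W_0$ and put that node in $C$.

By $(\ast)$, the tuple is valid. Since $D_{A_0}\setminus\{y\}\subseteq W_0\subseteq A$, we have $W_0\subseteq W_A$. By Lemma 3 and $(\ast)$, we also have $W_A\cap C=\emptyset$.

Next, some walk from $x$ to $z$ is open given $W_0$ and has a tail at $z$ on its last edge. If $z\notin\mathrm{an}(W_0)$, reverse a directed path from $z$ to $x$. Otherwise, extend an open walk from $x$ to $z$ along a directed path to a first node of $W_0$ and back. This walk can be continued by any open walk from $z$. By $(\ast)$, every node of $C$ is therefore d-connected to $x$ given $W_A$.

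Now let $v$ be a frontier node of $A$. As $A$ contains $z$ and $N\setminus C$, we have $v\in C\setminus\{z\}$. Moreover, $z\in A_v^-$. This is clear if $z\in\mathrm{an}(W_0)$. Otherwise, it holds because the last node in $A$ on a directed path from $z$ to $x$ lies in $B_A(x)$.

Suppose that $Q_v\cap C=\emptyset$, and put $S=W_A\cup Q_v$. Lemma 2, applied to $A_v^-$, gives $v\perp z\mid S$. This contradicts $(\ast)$. So $Q_v$ meets $C$, and $v$ is not free. Theorem 8 completes the proof. ∎

**Theorem 11.** *Given a valid tuple, a graphically optimal tuple can be computed in time $O(p+m)$. Without a given tuple, one can compute a graphically optimal tuple, or decide that no valid tuple exists, in time $O(p(p+m))$.*

**Proof.** The second claim follows from the first and the algorithm of Wienöbst et al. (2025, Appendix A), which finds a valid tuple or reports that none exists in time $O(p(p+m))$.

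For the first claim, let $A_0$ be the base of the given tuple and $W_0=W_{A_0}$. Find a link $\pi$ from $x$ to $Z_{A_0}$ and cut it at its first node $z\in Z_{A_0}$. In the notation of Definition 1, we then have $c_1,\dots,c_j\in W_0$, so $\pi$ is open given $W_0$. If $z\in\mathrm{an}(W_0\cup\{x\})$, apply Lemma 10.

Otherwise, the last edge of $\pi$ is bidirected, and $z$ has no child in the base $A_1=\mathrm{an}(W_0\cup\{z\})$. Let $E$ consist of $z$ and the nodes joined to it by bidirected paths within $A_1$. Then $E$ is disjoint from $D_{A_1}=D_{A_0}$. Scan $N\setminus A_1$ in topological order. Add a node to $A_1$ if all its parents are in $A_1$, unless

- (i) it is a child of $z$,
- (ii) it is the node $u_k$ of $\pi$, or
- (iii) it has siblings in both $D_{A_1}$ and $E$.

After each addition, update $D_{A_1}$ and $E$ by a search over the newly connected nodes. By (iii), the two sets stay disjoint. Each node joins one of them at most once, so the scan takes linear time. Afterwards, every frontier node of $A_1$ satisfies (i), (ii) or (iii).

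Let $A=\mathrm{sat}(A_1)$, so that $W_0\subseteq W_A\subseteq A_1$. We have $z\notin W_A$, because $z\notin D_A$ and $z$ has no child in $A_1$. No $u_i$ is in $A_1$, since all of them descend from $u_k$. Hence $\pi$ is open given $W_A$, and $A$ is valid. If $u_k\in A$, apply Lemma 10 to the base $A$ and the node $u_k$.

If $u_k\notin A$, we claim that $A$ is graphically optimal. In this case $\pi$ is a link for $A$, and so $E\subseteq B_A(x)$. Let $v$ be a frontier node of $A$, and let $v'\in\mathrm{an}(v)$ be a frontier node of $A_1$.

If $v'$ satisfies (i), there is a directed path $z\to v'\to\dots\to v$ that avoids $W_A$. The parent of $v$ on this path lies in $Q_v$. It is d-connected to $x$ given $W_A$ through $\pi$ and this path.

If $v'$ satisfies (ii) or (iii), then $v'\notin A$, and hence $v'=v$. So $v$ has a sibling in $E\subseteq A_v^-$, which gives $z\in Q_v$.

In both cases $v$ is not free, and Theorem 8 proves the claim. Apart from the scan, we used a constant number of graph searches. ∎

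### 4.2 Testing and Improving a Given Tuple

The output of Theorem 11 need not dominate the input. We therefore consider two further problems for a given valid tuple. **Test** asks whether it is graphically optimal. **Improve** asks for a graphically optimal tuple that dominates it.

> **Algorithm 1** (Improve)
>
> 1. Let $A$ be the base of the given tuple, and let $R=\emptyset$.
> 2. While $A$ has a frontier node outside $R$:
>    - Choose such a node $v$, from $\mathrm{an}(x)$ if possible.
>    - If $v$ is free, replace $A$ by $\mathrm{sat}(A_v)$. Otherwise, add $v$ to $R$.
> 3. Return $(Z_A,W_A)$.

**Theorem 12.** *Test and Improve can be solved in time $O(p(p+m))$, accessing the graph only through $O(p)$ CIfly calls with a constant number of colors.*

**Proof.** Deciding whether a node is free takes a constant number of calls, so Theorem 8 solves Test.

In Algorithm 1, each new base dominates the previous one by Lemma 5. A chosen node enters $D_A$ or $R$, and both sets only grow. So there are at most $p$ iterations.

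We claim that no base $A'$ dominating the current $A$ meets $R$. By transitivity, this persists when $A$ is replaced. Suppose that $v$ is added to $R$. If $v\in\mathrm{an}(x)$, then $v\notin A'$ by Lemma 7(a). Otherwise, all frontier nodes in $\mathrm{an}(x)$ are already in $R$. Then $A'\cap\mathrm{an}(x)\subseteq A$, and $v\notin A'$ by Lemma 7(b).

At termination, a dominating base thus contains no frontier node. As in the proof of Theorem 8, $A$ is graphically optimal. ∎

## 5 The Complexity of Optimal Instrument Selection

In this section, we prove three lower bounds. The first two share a construction.

Let $K$ be an ADMG with designated childless nodes $v_1,\dots,v_n$ and a set $J$ of other nodes. We obtain $G(K)$ by adding five nodes $x,y,z,q,z'$ and the edges
$$z\to x\to y,\qquad x\leftrightarrow y,\qquad z\to q\to z'\leftrightarrow x,$$
together with $q\leftrightarrow g$ for all $g\in J$ and $v_i\leftrightarrow y$ for all $i$.

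**Lemma 13.** *The tuple $(\{z,q,z'\},\emptyset)$ is valid in $G(K)$. It is graphically optimal if and only if every $v_i$ is joined to $J$ by a bidirected path within $\mathrm{an}(v_i)$. Given a solution of Improve for this tuple, a constant number of CIfly calls solve Test.*

**Proof.** The base of the tuple is $A=N\setminus\{v_1,\dots,v_n\}$, with $D_A=\{y\}$, $W_A=\emptyset$ and $B_A(x)=\{z,q,z'\}$. So the tuple is valid and equivalent to $A$. The frontier nodes are the $v_i$, and $A_{v_i}=\{z,q,z'\}\cup\mathrm{an}(v_i)$.

If the stated path exists for $v_i$, then $q\in Q_{v_i}$. As $x\leftarrow z\to q$ is open, $v_i$ is not free. If the path does not exist, then $Q_{v_i}$ lies in $K$. No collider-free walk from $x$ reaches $K$, so $v_i$ is free. Theorem 8 gives the characterization.

Finally, let $A'$ be the base of a solution of Improve. If $A$ is graphically optimal, it is equivalent to $A'$, and Lemma 6 gives $D_{A'}=\{y\}$. Conversely, $D_{A'}=\{y\}$ implies $A'=A$, so $A$ is graphically optimal. ∎

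### 5.1 Run Time

The Orthogonal Vectors problem asks, for $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\{0,1\}^d$, whether $\langle\alpha_i,\beta_j\rangle=0$ for some $i$ and $j$. The Orthogonal Vectors hypothesis states that it cannot be solved in time $n^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 14.** *Under the Orthogonal Vectors hypothesis, neither Test nor Improve can be solved in time $O((p+m)^{2-\varepsilon})$ for any $\varepsilon>0$, even if $m\le p$.*

**Proof.** Let $K$ have nodes $v_1,\dots,v_n$, $h_0,\dots,h_n$ and $f_0,\dots,f_d$, and a node $g_{jt}$ whenever $\beta_j[t]=1$. Its edges are
$$h_{j-1}\leftrightarrow g_{jt}\leftrightarrow h_j,\qquad g_{jt}\to f_t,\qquad h_j\to f_0\to v_i,\qquad v_i\leftrightarrow h_0$$
for all indices, and $f_t\to v_i$ whenever $\alpha_i[t]=1$. Let $J=\{h_n\}$. The graph has size $O(nd)$, and adding isolated nodes ensures $m\le p$.

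The set $\mathrm{an}(v_i)$ contains every $h_j$, and it contains $g_{jt}$ exactly when $\alpha_i[t]=1$. A bidirected path within it can therefore pass from $h_{j-1}$ to $h_j$ exactly when $\langle\alpha_i,\beta_j\rangle\neq0$. By Lemma 13, the tuple is graphically optimal if and only if there is no orthogonal pair. The assumed algorithm would decide this in time $O((nd)^{2-\varepsilon}+nd)$. ∎

### 5.2 The Number of CIfly Calls

We now consider algorithms that know the nodes but learn about edges only through CIfly calls. They may be randomized and adaptive, use any number of node sets, see all reached states, and compute without limit between calls. We simulate their calls by cheap probes and then use the standard query argument for an AND of ORs.

**Theorem 15.** *Suppose that such an algorithm uses at most $\kappa$ colors per call and errs with probability at most $1/3$. Then it needs $\Omega(p/\kappa)$ calls in the worst case to solve Test or to decide whether a valid tuple exists. For fixed $\kappa$, it also needs $\Omega(p)$ calls to solve Improve, or to find a graphically optimal tuple or report that none exists.*

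**Proof.** Let $n$ be a multiple of 6, and take nodes $v_1,\dots,v_n,g_1,\dots,g_n$. Each *cell* $(i,j)$ contains the edge $g_j\to v_i$, the edge $g_j\leftrightarrow v_i$, or both. In the last case, we call it *double*. Both decision problems encode whether every row $i$ has a double cell.

- For Test, apply Lemma 13 with $J=\{g_1,\dots,g_n\}$.
- For existence, add $x\to y$, $x\leftrightarrow y$, and all edges $x\leftrightarrow v_i$ and $g_j\leftrightarrow y$. If every row has a double cell, every base satisfies $A\subseteq D_A$, so no valid tuple exists. If row $i$ has none, the base $\mathrm{an}(v_i)$ is valid.

With isolated nodes as padding, we can take $n=p/2-O(1)$.

Generate an input $M$ as follows. Give each cell one of the two edges, independently and uniformly. Then make one uniformly chosen cell in each row double. Let $M_i$ be the same input without this last step in row $i$.

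Suppose that the algorithm makes at most $T$ calls. We simulate each call by probing cells, keeping the set of reached states closed under all known transitions. Whenever an edge of an unprobed cell could give a permitted transition from a reached to an unreached state, we probe that cell. When no such cell remains, the result of the call is determined.

On $M$, the required edge is present with probability at least $1/2$, given all earlier probes. Each success reaches a new state. The total number $P$ of probes on $M$ therefore satisfies
$$\mathbb E[P]\le 2\cdot3\kappa p\cdot T.$$

With the same random bits, the runs on $M$ and $M_i$ agree until the double cell of row $i$ is probed. The correct answers differ, so this cell is probed with probability at least $1/3$. The run on $M_i$ does not depend on the position of this cell. So the cell is among the first $n/6$ probes in row $i$ with probability at most $1/6$.

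Hence each row of $M$ receives more than $n/6$ probes with probability at least $1/6$. This gives $\mathbb E[P]\ge n^2/36$ and $T\ge n^2/(216\kappa p)$.

The bound for Improve follows from Lemma 13. Finding a graphically optimal tuple or reporting that none exists decides existence. ∎

In particular, the $O(p)$ calls that Wienöbst et al. (2025) use to find a valid tuple are optimal up to a constant factor.

### 5.3 The Most Efficient Tuple in a Known Model

One might hope to select the best tuple once the parameters are known. We show that this is intractable. Encoding satisfiability by a path through clause layers is a known technique. See Van der Zander et al. (2015) for instruments, and the preprint arXiv:2612.33308 for bidirected layers in an adjustment problem. We add parameters that turn it into a variance gap.

**Theorem 16.** *Fix an integer $c\ge1$. Given $G$ and a model with rational parameters in binary encoding, it is NP-hard to find a valid tuple whose asymptotic variance is within a factor $2^{p^c}$ of the smallest.*

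**Proof.** Consider a 3-CNF formula with $n$ variables and $k$ clauses. Take nodes $x,y,z,q,v$, a node $a_\lambda$ for each literal $\lambda$, and a node $o_{i\lambda}$ for each literal $\lambda$ in clause $i$. Define layers $L_0=\{y\}$, $L_i=\{o_{i\lambda}\}_\lambda$ and $L_{k+1}=\{v\}$.

The directed edges are $z\to x\to y$, $z\to q\to v$ and $a_\lambda\to o_{i\lambda}$, all with coefficient 1. Let $F$ consist of $x\leftrightarrow y$ and the edges $v\leftrightarrow a_t\leftrightarrow a_{\neg t}\leftrightarrow q$ for each variable $t$. The bidirected edges are those of $F$ and all pairs in the same or in consecutive layers.

Let $\delta=2^{-p^c}$. Take independent standard normal variables $\eta_1,\dots,\eta_{k+1}$, $\xi_w$ for each node $w$, and $\zeta_f$ for each $f\in F$. With $\eta_0=\eta_{k+2}=0$, define the errors
$$\epsilon_w=\delta\sum_{f\in F,\,f\ni w}\zeta_f+\begin{cases}\eta_i+\eta_{i+1}+\delta\xi_w&\text{if }w\in L_i,\\ \xi_w&\text{if $w$ is in no layer.}\end{cases}$$
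A base $A$ is valid if and only if $z\in A$ and $q\notin D_A$. In that case, $s(A)=\sigma(z\mid W_A)$. This lies in $[1/2,1]$, since $z$ enters the other nodes of $N$ only through $z+\xi_q$.

Suppose that a valid base has $v\in D_A$. Then $A$ contains $q$, a node $o_{i\lambda}$ from every clause, and the parents $a_\lambda$ of these nodes. It contains no pair $a_t,a_{\neg t}$, as this would give $q\in D_A$. So the formula is satisfiable. For an unsatisfiable formula, every valid base therefore has
$$r(A)\ge\sigma(y\mid N\setminus\{v\})\ge\sigma(\eta_1\mid\eta_1+\eta_2,\dots,\eta_k+\eta_{k+1})=\frac1{k+1}.$$
By Lemma 3, every valid tuple then has $e\le k+1$.

For a satisfying assignment, let $A$ consist of $z,q,v$, the nodes $a_\lambda$ of the true literals, and one true $o_{i\lambda}$ per clause. This is a valid base, and the errors of its nodes are linear functions of $A$. In the alternating sum of the errors along the layers, all $\eta_i$ cancel. Hence $r(A)\le(k+n+3)\delta^2$ and
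$$e(A)\ge\frac{1}{2(k+n+3)\delta^2}.$$
For large $p$, this exceeds $2^{p^c}(k+1)$. Evaluating $e$ on the returned tuple thus decides satisfiability. ∎

## 6 Conclusion and Outlook

In the linear setting with $\mathrm{de}_G(x)=\{x,y\}$, graphical optimality can be attained whenever a valid tuple exists, at linear extra cost. Testing a given tuple, or improving it without loss in any model, is harder. These tasks need linearly many CIfly calls and, under the Orthogonal Vectors hypothesis, essentially quadratic time.

Our time bounds match only on sparse graphs. It remains open how fast Test can be solved on dense graphs by algorithms outside CIfly. We also do not know whether the topological scan in Theorem 11 can be replaced by a constant number of CIfly calls.

## Appendix A. Proofs for Section 3

**Proof of Lemma 2.** Let $B_A(t)\subseteq S$, and suppose that a walk from $t$ to $A\setminus S$ is open given $S$. Cut it at its first node $b\in A\setminus S$. Its interior nodes in $A$ are then colliders, and those outside $A$ are non-colliders.

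Since $A$ is ancestral, every edge between $A$ and its complement has an arrowhead at the outside end. If the walk entered an outside node through an arrowhead, it would have to continue along directed edges and could never reach $A$. So it starts with $t\leftarrow u_1\leftarrow\dots\leftarrow u_k$, enters $A$ and stays there. Deleting cycles gives a link to $b$, which contradicts $b\notin S$.

Now let $b\in B_A(t)\setminus S$. A link to $b$ is open given $A\setminus\{b\}$. By (F2), a faithful model has
$$\sigma(t\mid S)\ge\sigma(t\mid A\setminus\{b\})>\sigma(t\mid A).\qquad∎$$

**Proof of Lemma 3.** In the augmented graph of $\mathrm{an}(Z\cup W\cup\{y\})$, the neighbors of $y$ are exactly $W_A$. By (F4), $W$ separates $Z$ from $y$ in this graph. So $T=W_A\setminus W$ is disjoint from $Z$, and $W$ separates it from $Z$. The augmented graph of a smaller ancestral set is a subgraph, so $T\perp Z\mid W$. By (F3) and (F2),
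$$s(Z,W)=\sigma(x\mid W\cup W_A)-\sigma(x\mid Z\cup W\cup W_A)\le\sigma(x\mid W_A)-\sigma(x\mid A)=s(A).$$
Also, $r(W)\ge\sigma(y\mid A)=r(A)$. Hence $A$ dominates the tuple. It is valid because $s(Z,W)>0$ in a faithful model.

Conditions 1 and 2 make both inequalities equalities. Conversely, suppose that the tuple is equivalent to $A$, and take a faithful model. Then $r(W)=r(A)$, so $W_A\subseteq W$ by Lemma 2. Equality for $s$ then requires $\sigma(x\mid W)=\sigma(x\mid W_A)$ and $\sigma(x\mid Z\cup W)=\sigma(x\mid A)$. By (F2) and Lemma 2, these give the remaining conditions. ∎

**Proof of Lemma 5.** Let $S=W_A\cup Q_v$, so that $Z_{A_v}=A_v^-\setminus S$. Lemma 2 gives $v\perp Z_{A_v}\mid S$. By (F3),
$$s(A_v)=\sigma(x\mid S)-\sigma(x\mid A_v^-).$$
The first term equals $\sigma(x\mid W_A)$ because $v$ is free. The second equals $\sigma(x\mid A)$ because $B_A(x)\subseteq A_v^-\subseteq A$. So $s(A_v)=s(A)$, and $A_v$ is valid.

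Finally, $r(A_v)=\sigma(y\mid A_v)\le\sigma(y\mid W_A)=r(A)$. By Lemma 2, this is strict in a faithful model, as $v\in B_{A_v}(y)\setminus W_A$. ∎

**Proof of Lemma 6.** In any model, set the parameters of all edges at $y$ to zero. This leaves $s$ unchanged and makes $r(A)=r(A')$. Hence $s(A')\ge s(A)$.

Suppose that $D_A\not\subseteq D_{A'}$. Then $D_A$ contains a path $y\leftrightarrow d_1\leftrightarrow\dots\leftrightarrow d_l$ with $d_l\notin A'$. Let $\pi$ be a link from $x$ to some $z\in Z_A$. It avoids $D_A$: no $u_i$ is $y$, and any $c_i\in D_A$ would force $z\in W_A$.

Set all edge parameters outside these two disjoint paths to zero, and choose a faithful model on $\pi$. On the other path, take independent standard normal $\eta_0,\dots,\eta_l$ and set
$$y=\delta\eta_0+\eta_1,\qquad d_i=\eta_i+\eta_{i+1}\ \ (i<l),\qquad d_l=\eta_l.$$
Then $s(A)\ge\sigma(x\mid A\setminus\{z\})-\sigma(x\mid A)>0$, and neither $s(A)$ nor $s(A')$ depends on $\delta$.

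The variables $d_1,\dots,d_l$ determine $\eta_1$, so $r(A)=\delta^2$. Without $d_l$, the alternating sum of $\eta_1,\dots,\eta_l$ is uncorrelated with all regressors, so $r(A')\ge1/l$. For small $\delta$ we get $e(A)>e(A')$, a contradiction. ∎

**Proof of Lemma 7.** By Lemma 6, $D_A\subseteq D_{A'}$. Hence $W_A\cup\{v\}\subseteq W_{A'}$.

(a) We show that $Q_v=\emptyset$. Suppose that $q\in Q_v$, and let $\rho$ be a link from $v$ to $q$ for $A_v^-$. All its nodes except $v$ lie in $A$. A directed path from $v$ to $x$ avoids $A$.

Choose a faithful model on $\rho$. Give the directed path coefficients 1, and give its nodes after $v$ independent errors of variance $\delta$. Set all other edge parameters to zero. Then $x$ equals $v$ plus noise of variance at most $p\delta$ that is independent of $A\cup\{v\}$. Therefore,
$$s(A)\ge\sigma(v\mid A\setminus\{q\})-\sigma(v\mid A)>0,$$
and this bound does not depend on $\delta$. On the other hand, $s(A')\le\sigma(x\mid v)\le p\delta$. For small $\delta$, this contradicts Lemma 6.

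(b) Take a faithful model and set the parameters of all edges at nodes of $A'\setminus A$ to zero. These nodes become independent of all others. They lie outside the ancestral set $A\cup\mathrm{an}(x)$, so the covariance matrix of $A\cup\{x\}$ is unchanged. Lemma 6 thus gives, in the faithful model,
$$\sigma(x\mid W_{A'}\cap A)-\sigma(x\mid A'\cap A)\ge\sigma(x\mid W_A)-\sigma(x\mid A).$$
Since $W_A\subseteq W_{A'}\cap A$, (F2) forces
$$\sigma(x\mid W_{A'}\cap A)=\sigma(x\mid W_A)\qquad\text{and}\qquad\sigma(x\mid A'\cap A)=\sigma(x\mid A).$$
By the second equality and Lemma 2, $B_A(x)\subseteq A'$. So $A_v\subseteq A'$, and hence $Q_v\subseteq W_{A'}\cap A$. The first equality and faithfulness now give $x\perp Q_v\mid W_A$. ∎
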